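# A sharp threshold for the existence of Sign-penalized estimators in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign penalty $\lambda\|\beta\|_1/\|\beta\|_2$ was proposed for sparse logistic regression because it does not shrink the coefficients. For the same reason, it puts no bound on their size. We ask how large $\lambda$ must be for the penalized estimator to exist when covariates outnumber observations, so that the sample is separable. We consider standard normal covariates, $p/n\to\infty$ and $\lambda\sim\tau\sqrt{2\log(p/n)/n}$. For the deviance and for bounded Bianco–Yohai losses, we identify the exact constant $\tau^*$ that separates consistency from overfitting. For the deviance, $\tau^*$ has a closed form at every signal strength, and below it the estimator does not exist. If moreover $p\ge n^{8/5}$ and the signal is sufficiently sparse, with no very small active coefficients, the procedure passes at $\tau^*$ directly from non-existence to exact variable selection. The threshold is invisible to local expansions: in a range below it, a local minimizer selects the true model although there is no global minimizer.

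## 1 Introduction

The maximum likelihood estimator of a logistic regression fails to exist when a hyperplane separates the two classes (Albert and Anderson, 1984). For normal covariates, Candès and Sur (2020) found the exact ratio of dimension $p$ to sample size $n$ at which this happens, and Chardon *et al.* (2024) obtained finite sample counterparts. When $p\ge n$ separation is certain. The usual remedy is a penalty such as the LASSO, which grows with the coefficients and so guarantees a minimizer.

Bianco, Boente and Chebi (2019) penalized the robust $M$-estimators of Bianco and Yohai (1996) in a different way. Their Sign penalty is the $\ell_1$ norm of the direction of the regression vector, and it is constant along rays. They developed its asymptotic theory for fixed $p$. In their simulations with $n=150$ and $p=80$ or $120$, the Sign-penalized deviance gave errors too large to be tabulated, whereas the LASSO and MCP versions did not. This suggests the question studied here. *Can a penalty that ignores the length of the regression vector restore the existence of the estimator, and how large must it be to do so?*

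Earlier results do not settle it. Bianco, Boente and Chebi (2022) give sufficient conditions for consistency and variable selection, for some penalties, when $p$ grows with $n$. The exact asymptotics of Salehi *et al.* (2019) concern convex penalties. The ratio $\ell_1/\ell_2$ is a known measure of sparsity (Hoyer, 2004), and Zeng *et al.* (2021) give sufficient conditions for its minimum to be attained in compressed sensing, where the measurements are linear. To our knowledge, no exact existence threshold is available for an estimator with this penalty.

We answer the question when $p/n\to\infty$. The nonconvex objective is first reduced to a variational problem for a single margin, which gives the critical penalty level for each loss. We then show that minimizers cannot have a large norm, so that divergence of approximate minimizers implies true non-existence. Finally, we solve the variational problem for the deviance.

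The reduction uses two known ideas. One is the Wasserstein bound of Montanari and Zhou (2022) for projections of a Gaussian sample, of which we need an $\ell_1$ version. The other is that the Gaussian image of the $\ell_1$ ball contains a large Euclidean ball (Gluskin, 1989; Wojtaszczyk, 2010). The closest statistical use of this geometry is the analysis of the maximum $\ell_1$-margin classifier by Stojanovic *et al.* (2022). That classifier separates the sample by definition. Here the issue is whether separation is preferred to a sparse fit.

Section 2 recalls the estimators. Section 3 contains the existence and consistency results, and Section 4 treats rates and variable selection. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminaries: M-estimators with the Sign penalty

Let $(y_i,\mathbf x_i)\in\{0,1\}\times\mathbb R^p$, $1\le i\le n$, be independent copies of $(y,\mathbf x)$, where $\mathbb P(y=1\mid\mathbf x)=F(\mathbf x^\top\beta_0)$ and $F(t)=1/(1+e^{-t})$. Given a function $\rho$ with derivative $\psi$, the Bianco–Yohai loss $\phi(y,t)$ satisfies $\phi(0,t)=\phi(1,-t)$ and $\partial\phi(y,t)/\partial t=-[y-F(t)]\nu(t)$, where
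$$\nu(t)=\psi(-\log F(t))\,F(-t)+\psi(-\log F(-t))\,F(t)$$
is an even function. Up to an additive constant, it therefore equals $\ell((2y-1)t)$, with
$$\ell(m)=\int_m^\infty q(t)\,dt,\qquad q(t)=F(-t)\nu(t).$$
The deviance corresponds to $\nu\equiv1$ and $\ell(m)=\log(1+e^{-m})$. We study the unweighted objective
$$Q_n(\beta)=L_n(\beta)+\lambda_nJ(\beta),\qquad L_n(\beta)=\frac1n\sum_{i=1}^n\ell\big((2y_i-1)\mathbf x_i^\top\beta\big),$$
where $J(\beta)=\|\beta\|_1/\|\beta\|_2$ and $J(0)=0$. We say that *the estimator exists* if $Q_n$ attains its infimum over $\mathbb R^p$. Whether or not it does, the set of approximate minimizers
$$\mathcal M_n=\{\beta:Q_n(\beta)\le\inf Q_n+1/n\}$$
is not empty.

When $\nu>0$, the function
$$t\mapsto F(t_0)\ell(t)+F(-t_0)\ell(-t)\tag{1}$$
has derivative $[F(t)-F(t_0)]\nu(t)$, so its only minimum on $[-\infty,\infty]$ is at $t_0$. This is the Fisher-consistency of the loss.

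## 3 Existence and consistency

### 3.1 Assumptions

**R1** Either $\nu\equiv1$, or $\nu$ is continuous, positive and $\nu(t)=O(t^{-4})$ as $t\to\infty$.

**R2** $\nu$ has a bounded Lipschitz derivative.

**H1** $\mathbf x\sim N_p(0,\mathbf I)$ and $p/n\to\infty$.

**H2** $\beta_0=r\theta_0$, where $r>0$ is fixed and $\theta_0$ is a unit vector with $k$ non-null coordinates, $k\log(p/n)=o(n)$.

**H3** $\lambda_ns_n\to\tau\in(0,\infty)$, where $s_n=\sqrt{n/(2\log(p/n))}$.

**Remark 3.1.** The second alternative in R1 gives a bounded loss. It covers least squares, for which $\ell(m)=F(-m)^2$, the divergence losses of Basu *et al.* (2017) and the loss of Croux and Haesbroeck (2003). Assumption R2 is needed only in Section 4. It holds for the deviance, least squares and the divergence losses.

From now on, "with high probability" means with probability tending to one.

### 3.2 The critical value of the penalty parameter

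Let $Z\sim N(0,1)$, with density $\varphi$. For a random variable $U$, write $\|U\|=(\mathbb EU^2)^{1/2}$ and $U_\pm=\max(\pm U,0)$. The true margin $W=(2y-1)\mathbf x^\top\theta_0$ has density $2F(rw)\varphi(w)$. Put
$$L_0=\mathbb E\ell(rW),\qquad a=\|W_-\|<1/\sqrt2,\qquad \tau_0=r\|q(rW)\|,$$
and define
$$M(\tau)=\inf_{R,U}\big\{\mathbb E\ell(R(W+U))+\tau\|U\|\big\},\qquad \tau^*=\sup_{R,\,U\ne0}\frac{L_0-\mathbb E\ell(R(W+U))}{\|U\|}.\tag{2}$$
Here $R>0$, and $U$ is square integrable and may depend on $W$ in any way. The choices $(R,U)=(r,0)$ and $U=W_-+R^{-1/2}$, $R\to\infty$, give
$$M(\tau)\le\min(L_0,\tau a),\qquad\tau^*\ge L_0/a.\tag{3}$$
Moreover, $M(\tau)<L_0$ if and only if $\tau<\tau^*$.

**Theorem 3.1.** *Assume R1 and H1 to H3. Then $0<\tau_0\le\tau^*<\infty$ and the following hold.*

*(a) $\inf Q_n\to M(\tau)$ and $\sup_{\beta\in\mathcal M_n}\big\|\beta/\|\beta\|_2-\theta_0\big\|_2\to0$ in probability.*

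*(b) If $\tau>\tau^*$, the estimator exists with high probability, and $\sup_{\beta\in\mathcal M_n}\|\beta-\beta_0\|_2\to0$ in probability.*

*(c) If $\tau<\tau^*$, there is $c>0$ such that, with high probability, every $\beta\in\mathcal M_n$ has at least $cn/\log(p/n)$ non-null coordinates and satisfies*
$$\frac1n\sum_{i=1}^n\big[F(\mathbf x_i^\top\beta)-F(\mathbf x_i^\top\beta_0)\big]^2\ge c.$$

**Remark 3.2.** The variable $U$ in (2) represents the joint effect of many tiny coefficients on irrelevant covariates. They can displace the margins at will, at the price $\tau\|U\|$, while hardly changing the direction of $\beta$. The length $R$ costs nothing. The direction is thus estimated consistently on both sides of the threshold, as it is by the interpolating classifier of Stojanovic *et al.* (2022).

The limit of $\inf Q_n$ cannot distinguish a very large minimizer from the absence of a minimizer. The next result makes that distinction.

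**Theorem 3.2.** *Assume R1 and H1 to H3. There are positive constants $R_1$ and $\tau_1$, depending only on $\nu$ and $r$, with the following properties.*

*(a) With high probability, $Q_n$ has no global minimizer with $\|\beta\|_2>R_1$.*

*(b) If $\tau<\tau_1$, then with high probability the estimator does not exist.*

### 3.3 The case of the deviance

Let $H(u)=-u\log u-(1-u)\log(1-u)$. For the deviance, the bounds in (3) are exact and there is no intermediate regime.

**Theorem 3.3.** *Let $\nu\equiv1$. For every $r>0$,*
$$\tau^*=\frac{L_0}{a}=\frac{\mathbb E\,H(F(rZ))}{\sqrt{\mathbb E[Z^2F(-r|Z|)]}},\qquad \tau^*\ge2\sqrt{\log2}\;\tau_0,\tag{4}$$
*and $M(\tau)=\min(L_0,\tau a)$. Under H1 to H3,*
$$\mathbb P(\text{the estimator exists})\longrightarrow\begin{cases}0&\text{if }\tau<\tau^*,\\1&\text{if }\tau>\tau^*.\end{cases}$$
*In the first case, $\sup_{\mathcal M_n}L_n\to0$ and $\inf_{\mathcal M_n}\|\beta\|_2\to\infty$ in probability. In the second, the estimator is consistent.*

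**Remark 3.3.** The numerator in (4) is the conditional entropy of the response, which is the loss saved by separating the sample. The denominator is the size of the smallest displacement of the margins that achieves separation. As $r\to0$, $\tau^*\to\sqrt2\log2$, while $\tau_0\le r/2\to0$.

## 4 Order of convergence and variable selection

Let $A=\{j:\beta_{0,j}\ne0\}$ and let $B$ be its complement. The constant $\tau_0$ governs the usual local requirement that the penalty dominate the score at $\beta_0$.

**Theorem 4.1.** *Assume R1, R2 and H1 to H3. Suppose that $\limsup\log n/\log p\le\zeta<1$ and $\tau>\tau_0/\sqrt{1-\zeta}$. There is $C>0$ such that, with high probability, $Q_n$ has a local minimizer $\widehat\beta$ satisfying:*

*(a) $\|\widehat\beta-\beta_0\|_2\le C\sqrt{k\log p/n}$;*

*(b) $\widehat\beta_B=0$, provided that $k\log p=o(\sqrt n)$.*

*If also $\tau>\tau^*$, then with high probability (a) and (b) hold for every global minimizer.*

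**Corollary 4.2.** *Let $\nu\equiv1$ and assume H1 to H3. Suppose that $p\ge n^{8/5}$, $k\log p=o(\sqrt n)$ and $\min_{j\in A}|\beta_{0,j}|\big/\sqrt{k\log p/n}\to\infty$. The following hold with high probability.*

*(a) If $\tau>\tau^*$, the estimator exists and every global minimizer has support $A$.*

*(b) If $\tau<\tau^*$, the estimator does not exist.*

*(c) If $\tau$ lies in the non-empty interval $(\sqrt{8/3}\,\tau_0,\tau^*)$, there is nevertheless a consistent local minimizer with support $A$.*

**Remark 4.1.** By Remark 3.3, a local analysis can underestimate the required penalty by an arbitrarily large factor. A gap also occurs for a bounded loss: we show at the end of Section A.4 that $\tau^*>\tau_0$ for least squares, at every $r>0$.

## 5 Concluding remarks

The Sign penalty does restore existence for separable samples, at a penalty level of the same order as that used for the LASSO. The constant, however, is decided by a global competition between the sparse fit and the separating one.

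For bounded losses we have located the consistency threshold, but we have not determined whether the overfitting estimator exists for $\tau_1\le\tau<\tau^*$. The case $\tau=\tau^*$, weighted estimators, contaminated samples and bounded $p/n$ are not treated. The last of these includes the simulations that motivated the question.

Some condition on the covariates is indispensable. Take a bounded loss and append one independent irrelevant covariate, equal to $1$ with probability $\pi$ and to $0$ otherwise. Let $v$ be a separating vector supported on the normal covariates. Along $t^2e_{p+1}+tv$, as $t\to\infty$, $J$ tends to $1$ and $L_n$ tends to $\pi\ell(-\infty)/2+o_{\mathbb P}(1)$. Since $J\ge1$ away from the origin, no non-null minimizer has a larger loss. If $\pi<2L_0/\ell(-\infty)$, the argument for Theorem 3.1(c) then rules out consistent fitted probabilities, whatever the choice of $\lambda_n$.

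## A Appendix: Proofs

Let $\mathbf X$ have rows $(2y_i-1)\mathbf x_i^\top$ and let $\mathbf W=\mathbf X\theta_0=(W_1,\dots,W_n)^\top$. For $u\in\mathbb R^n$, write $P_nu=n^{-1}\sum_iu_i$ and $\|u\|_n^2=P_nu^2$, with functions acting coordinatewise. Put $t_n=\sqrt{2\log(p/n)}=\sqrt n/s_n$. By H2, $\|\theta_0\|_1\le\sqrt k=o(s_n)$.

For $\beta\ne0$ we use the notation
$$R=\|\beta\|_2,\qquad\theta=\beta/R,\qquad\alpha=\theta^\top\theta_0,\qquad b=\|\theta\|_1/s_n.$$
The pair $(W,(2y-1)\mathbf x^\top\theta)$ is distributed as $(W,W_\alpha)$, where $W_\alpha=\alpha W+\sqrt{1-\alpha^2}Z$ and $Z$ is independent of $W$. The letters $c$ and $C$ denote positive constants not depending on $n$.

### A.1 Auxiliary results

**Lemma A.1.** *Let $R>0$, $\alpha\in[-1,1]$ and $\mathcal L=\mathbb E\ell(R(W_\alpha+U))$, with $\|U\|<\infty$.*

*(a) For each $\varepsilon>0$ there is $\delta>0$ such that $\|U\|\le\delta$ and $\mathcal L\le L_0+\delta$ imply $|R-r|+1-\alpha\le\varepsilon$.*

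*(b) We have $0<\tau_0\le\tau^*<\infty$, $\mathcal L\ge L_0-\tau^*\|U\|$ and $\mathcal L+\tau\|U\|\ge M(\tau)$.*

*(c) Given $R_0>0$ and $\alpha_0\in[0,1)$, there is $c>0$ such that $\mathcal L+\tau\|U\|\ge M(\tau)+c$ whenever $R\ge R_0$, $\alpha\le\alpha_0$ and $\|U\|\le1$.*

*Proof.* (a) Consider a sequence with $\|U_j\|\to0$, $\limsup\mathcal L_j\le L_0$ and $(R_j,\alpha_j)\to(R,\alpha)\in[0,\infty]\times[-1,1]$. Since $W_\alpha\ne0$ almost surely, Fatou's lemma gives $\mathbb E\ell(RW_\alpha)\le L_0$. By (1), the two linear predictors agree almost surely, so $(R,\alpha)=(r,1)$. The claim follows by compactness.

(b) Taking $R=r$ and $U=tq(rW)$ with $t\downarrow0$ gives $\tau^*\ge\tau_0>0$. Let $\delta$ correspond to $\varepsilon=1$ in (a). If $\|U\|>\delta$, the ratio in (2) is at most $L_0/\delta$. If $\|U\|\le\delta$ and the ratio is positive, then $R\le r+1$. Since $\mathbb E\ell(RW)\ge L_0$, the ratio is then at most $(r+1)\|\nu\|_\infty$. Hence $\tau^*<\infty$.

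The density of $W_\alpha$ is $2\varphi(w)\pi_\alpha(w)$, where
$$\pi_\alpha(w)=\mathbb EF\big(r\alpha w+r\sqrt{1-\alpha^2}Z\big)=1-\pi_\alpha(-w).$$
As $F(s+t)+F(s-t)\le2F(s_+)$, we have $\pi_\alpha(w)\le F(r\alpha_+w)\le F(rw)$ for $w>0$. We can therefore obtain a copy $W'$ of $W$ by changing the sign of $W_\alpha$ on an event $D\subset\{W_\alpha<0\}$, using auxiliary randomization. On $D$, the variable $W'$ has sub-density $2\varphi(w)[F(rw)-\pi_\alpha(w)]$, $w>0$. Since $W'\ge W_\alpha$, we get $\mathcal L\ge\mathbb E\ell(R(W'+U))$, which gives both inequalities.

(c) Let $U'=(U-W')_+$ on $D$ and $U'=U$ elsewhere. Then $W'+U'\ge W_\alpha+U$ and $|U'|\le|U|$. The probability of $D\cap\{W'\ge1\}$ is bounded below by a positive constant depending only on $r$ and $\alpha_0$. On this event, either $U\ge W'$ and $U^2-U'^2\ge1$, or $U<W'$ and
$$\ell(R(W_\alpha+U))-\ell(R(W'+U'))\ge\ell(0)-\ell(R_0).$$
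Since $\|U\|-\|U'\|\ge(\|U\|^2-\|U'\|^2)/2$, replacing $(W_\alpha,U)$ by $(W',U')$ lowers $\mathcal L+\tau\|U\|$ by at least a fixed positive amount. The new value is at least $M(\tau)$. $\square$

We use the Gaussian comparison theorem of Gordon (1985) in the following form. If $\mathbf G\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $h\in\mathbb R^p$ have independent standard normal entries and $\mathcal K\subset\mathbb R^p\times\mathbb R^n$ is closed, then
$$\mathbb P\big(\exists(v,u)\in\mathcal K:\mathbf Gv=u\big)\le2\,\mathbb P\big(\exists(v,u)\in\mathcal K:\big\|u-\|v\|_2g\big\|_2\le h^\top v\big).\tag{A.1}$$
It results from comparing the processes $e^\top\mathbf Gv+\|v\|_2Z$ and $\|v\|_2g^\top e-h^\top v$, indexed by $(v,u)\in\mathcal K$ and unit vectors $e$, at the levels $e^\top u$, and restricting to the event $Z\le0$.

**Lemma A.2.** *There is $\epsilon_n\to0$ such that, with high probability, for all unit vectors $\theta$, the empirical law of $(W_i,(\mathbf X\theta)_i)_{i\le n}$ is within quadratic Wasserstein distance $b+\epsilon_n$ of the law of $(W,W_\alpha)$.*

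*Proof.* Put $v=\theta-\alpha\theta_0$. The component of $\mathbf x$ orthogonal to $\theta_0$ is symmetric and independent of $(y,W)$. Hence we may write $\mathbf X\theta=\alpha\mathbf W+\mathbf Gv$ for all $\theta$, with $\mathbf G$ independent of $\mathbf W$.

Fix $\varepsilon>0$ and condition on $\mathbf W$. Let $\mathcal K$ consist of the pairs $(v,u)$, as $\theta$ ranges over the sphere, for which the empirical law of $(W_i,\alpha W_i+u_i)$ is at distance at least $b+\varepsilon$ from the law of $(W,W_\alpha)$. This set is closed. We have
$$h^\top v\le t_n\|v\|_1+\|(|h|-t_n)_+\|_2,\qquad\mathbb E\|(|h|-t_n)_+\|_2^2\le\frac{4p\,\varphi(t_n)}{t_n^3}=o(n),$$
and $\|v\|_1\le\|\theta\|_1+\sqrt k$. So the inequality on the right of (A.1) implies $\|u-\sqrt{1-\alpha^2}g\|_n\le b+o_{\mathbb P}(1)$, uniformly in $\theta$.

The empirical law of $(W_i,g_i)$ converges to that of $(W,Z)$ in Wasserstein distance, and the maps $(w,z)\mapsto(w,\alpha w+\sqrt{1-\alpha^2}z)$ are $\sqrt2$-Lipschitz. By the triangle inequality, the right side of (A.1), averaged over $\mathbf W$, tends to zero. Now let $\varepsilon\to0$ slowly. $\square$

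In particular, on this event each $\beta\neq0$ admits a variable $U$ such that
$$L_n(\beta)=\mathbb E\ell(R(W_\alpha+U)),\qquad\|U\|\le b+\epsilon_n,\qquad\|\mathbf X\theta\|_n\le1+b+\epsilon_n.\tag{A.2}$$
The expectation is over the coupling, with the sample held fixed.

**Lemma A.3.** *There is $\epsilon_n\to0$ such that the following holds with high probability. For every unit vector $\theta$ with $\|\theta\|_1\le s_n$ and every $u$ with $\|u\|_n\le4$, there is $\theta'\ne0$ with*
$$\mathbf X\theta'=\mathbf X\theta+u,\qquad J(\theta')\le J(\theta)+(1+\epsilon_n)s_n\|u\|_n.$$

*Proof.* Let $\mathcal V=\{v:\|v\|_1\le1,\ \|v\|_\infty\le1/n\}$, whose elements have $\|v\|_2\le n^{-1/2}$. Its support function $N(h)$ is the mean of the $n$ largest $|h_j|$, and is $n^{-1/2}$-Lipschitz. For standard normal $h$ and fixed $c<1$, the number of $|h_j|$ exceeding $ct_n$ is binomial with a mean of larger order than $n$. Thus $\mu_n=\mathbb EN(h)\ge(1-o(1))t_n$.

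Let $\mathbf X_0$ have rows $\mathbf x_i^\top$. For each unit vector $e\in\mathbb R^n$, Gaussian concentration gives
$$\mathbb P\big(|N(\mathbf X_0^\top e)-\mu_n|>\sqrt{t_n}\big)\le2\exp(-nt_n/2).$$
Take a union bound over a $t_n^{-1}$-net of the sphere with at most $(1+2t_n)^n$ points. Since $e\mapsto N(\mathbf X_0^\top e)$ is a seminorm, it equals $(1+o(1))\mu_n$ on the whole sphere with high probability. Hence $\mathbf X_0\mathcal V$ contains the centred ball of radius $(1-o(1))t_n$. So does $\mathbf X\mathcal V$, because the ball is invariant under sign changes.

Every $u$ is therefore of the form $\mathbf Xv$, with $\|v\|_1\le(1+o(1))s_n\|u\|_n$ and $\|v\|_2\le2\|u\|_n/t_n$. Take $\theta'=\theta+v$ and use $J(\theta')\le(\|\theta\|_1+\|v\|_1)/(1-\|v\|_2)$. $\square$

### A.2 Proof of Theorem 3.1

By (3), the infimum in (2) may be restricted to $\|U\|\le1$. Fix such a pair $(R,U)$, and generate $U_i$ so that the $(W_i,U_i)$ are independent copies of $(W,U)$. Lemma A.3, with $\theta=\theta_0$ and $u=(U_i)$, gives
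$$Q_n(R\theta')\le\mathbb E\ell(R(W+U))+\tau\|U\|+o_{\mathbb P}(1).$$
Hence, uniformly over $\mathcal M_n$,
$$L_n(\beta)+\lambda_nJ(\beta)\le M(\tau)+o_{\mathbb P}(1)\le\min(L_0,\tau a)+o_{\mathbb P}(1).\tag{A.3}$$
Since $\ell(0)>L_0$ and $a<1$, with high probability all $\beta\in\mathcal M_n$ are non-null and satisfy
$$b+\epsilon_n\le1,\qquad\|\mathbf X\theta\|_n\le2.\tag{A.4}$$
Then $L_n(\beta)\ge\ell(0)-2\|\nu\|_\infty R$, so $R$ is bounded away from zero on $\mathcal M_n$. Part (a) now follows from (A.2), (A.3) and Lemma A.1(b), (c).

By (A.2) and Lemma A.1(b),
$$L_n(\beta)\ge L_0-\tau^*(b+\epsilon_n).\tag{A.5}$$
If $\tau>\tau^*$, this and (A.3) give $\sup_{\mathcal M_n}b\to0$ in probability. Lemma A.1(a) then shows that $\mathcal M_n$ shrinks to $\beta_0$. As $Q_n$ is continuous on the closed ball of radius $r/2$ about $\beta_0$, its infimum is attained. This proves (b).

If $\tau<\tau^*$, then $M(\tau)<L_0$, and (A.3) and (A.5) give $b\ge c$ on $\mathcal M_n$. By the Cauchy–Schwarz inequality, $\beta$ has at least $J(\beta)^2=b^2s_n^2$ non-null coordinates.

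Finally, choose $K$ with $\mathbb E\min(\ell(rW),K)>M(\tau)$, and let $f=\min(\ell\circ F^{-1},K)$. By (A.3), with high probability $P_nf(F(r\mathbf W))-P_nf(F(\mathbf X\beta))\ge c$ on $\mathcal M_n$. Since $f$ is bounded and uniformly continuous on $(0,1)$, $\|F(\mathbf X\beta)-F(r\mathbf W)\|_n$ is bounded away from zero. This is the last claim of (c). $\square$

### A.3 Proof of Theorem 3.2

For the deviance, we need to know that a minimizer cannot incur a large loss on a few observations.

**Lemma A.4.** *Let $\nu\equiv1$ and $\tau\le\tau^*$. There is $C$, depending only on $r$, such that with high probability every global minimizer $\beta$ and every non-empty $I\subset\{1,\dots,n\}$ satisfy*
$$\frac1n\sum_{i\in I}\ell((\mathbf X\beta)_i)\le C\sqrt{f\log(e/f)},\qquad f=|I|/n.$$

*Proof.* Let $Q^I$ be $Q_n$ with the terms $i\in I$ deleted. Let $\beta^I$ be the first vector, in a fixed enumeration of $\mathbb Q^p$, with $Q^I(\beta^I)\le\inf Q^I+1/n$. Let $\theta^I$ be its direction, with $\theta^I=0$ if $\beta^I=0$. As $\inf Q^I\le\inf Q_n$, (A.3) gives $\|\theta^I\|_1\le s_n$ for all $I$, with high probability.

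The vector $\theta^I$ is independent of the observations in $I$. Using $\mathbb P(\chi_j^2>t)\le2^{j/2}e^{-t/4}$ and $\binom nj\le(en/j)^j$, we obtain
$$\frac1n\sum_{i\in I}(\mathbf x_i^\top\theta^I)^2\le12f\log(e/f)\le12\quad\text{for all }I,$$
except with probability at most $\sum_{j\le n}2^{j/2}(en/j)^{-2j}\to0$.

If $\beta^I\ne0$, use Lemma A.3 to move the margins of $\theta^I$ in $I$ to zero while keeping the others, and multiply the result by $\|\beta^I\|_2$. If $\beta^I=0$, keep it. In both cases,
$$\inf Q_n\le\inf Q^I+\frac1n+f\log2+2\tau\sqrt{12f\log(e/f)}.$$
On the other hand, $\inf Q_n=Q_n(\beta)\ge\inf Q^I+n^{-1}\sum_{i\in I}\ell((\mathbf X\beta)_i)$. Since $1/n\le f$, the result follows. $\square$

*Proof of Theorem 3.2.* By Theorem 3.1(b), we may assume $\tau\le\tau^*$. All constants below depend only on $\nu$ and $r$. We work on the events of high probability already obtained.

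Let $\beta=R\theta$ be a global minimizer with $R\ge r+2$. Set
$$m=\mathbf X\beta,\qquad\mathbf q=q(m),\qquad\eta=\tau/R.$$
It suffices to show that $\eta\ge\eta_0>0$, since then (a) holds with $R_1=\max(r+2,\tau^*/\eta_0)$.

Let $\delta$ correspond to $\varepsilon=1$ in Lemma A.1(a). As $R>r+1$, (A.2) and (A.3) give $b\ge\delta/2$. Theorem 3.1(a) gives $\alpha\ge1/2$. We now perturb $\beta$ in three ways.

First, by Lemma A.3,
$$P_n\ell(m)\le P_n\ell(m+d)+2\eta\|d\|_n\qquad\text{whenever }\|d\|_n\le4R.\tag{A.6}$$
Taking $d=t\mathbf q$ with $t\downarrow0$ yields $\|\mathbf q\|_n\le2\eta$.

Second, rescaling $\beta$ leaves the penalty unchanged, so
$$P_n(\mathbf q\,m)=0.\tag{A.7}$$

Third, $J(\theta+t\theta_0)\le(\|\theta\|_1+t\sqrt k)/\|\theta+t\theta_0\|_2$ for $t\ge0$, with equality at $t=0$. Differentiating along $R(\theta+t\theta_0)$ gives
$$0\le-RP_n(\mathbf q\mathbf W)+\lambda_n\sqrt k-\lambda_ns_n\alpha b.$$
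Hence $P_n(\mathbf q|\mathbf W|)\ge\eta\delta/5$ for large $n$. Choose $K$ with $\|W1_{\{|W|>K\}}\|<\delta/20$. By the Cauchy–Schwarz inequality, the observations with $|W_i|>K$ contribute at most $\eta\delta/10$, with high probability. Therefore
$$P_n\mathbf q\ge c_0\eta,\qquad c_0=\delta/(10K).\tag{A.8}$$
We show that (A.7) and (A.8) are incompatible when $\eta$ is small.

*Bounded losses.* For $t\ge1$, let $f_t$ be the proportion of margins $m_i$ in $[-t,1]$. Move these margins to $2$ in (A.6), which is allowed because $\|d\|_n\le2+2R\le4R$. This gives
$$[\ell(1)-\ell(2)]f_t\le2\eta(t+2)\sqrt{f_t},$$
so $f_t\le C\eta^2t^2$. By R1, $q(s)(1+|s|)\le C(1+|s|)^{-3}$. Summing over dyadic values of $t$, we get $P_n[\mathbf q(1+|m|)1_{\{m\le1\}}]\le C\eta^2$. Thus
$$0=P_n(\mathbf q\,m)\ge P_n\mathbf q-P_n[\mathbf q(1+|m|)1_{\{m\le1\}}]\ge c_0\eta-C\eta^2,$$
and $\eta\ge c_0/C$.

*The deviance.* Suppose that $\eta\le\min(1/4,(c_0/16)^2)$, and let $\Lambda=\frac12\log(1/\eta)$. If $m_i\le\Lambda$, then $q(m_i)\ge\sqrt\eta/2$. Hence
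$$P_n(\mathbf q1_{\{m\le\Lambda\}})\le2\eta^{-1/2}\|\mathbf q\|_n^2\le8\eta^{3/2}\le c_0\eta/2,$$
and (A.8) gives $P_n(\mathbf q\,m_+)\ge\frac{c_0}4\eta\log(1/\eta)$.

The proportion of negative margins is at most $4\|\mathbf q\|_n^2\le16\eta^2$. Since $q(s)s_-\le\ell(s)$, Lemma A.4 gives $P_n(\mathbf q\,m_-)\le C\eta\sqrt{\log(1/\eta)}$. By (A.7) the two quantities are equal, so $\log(1/\eta)\le C$. This proves (a).

By (A.4), for $\beta\in\mathcal M_n$ at least three quarters of the coordinates of $\mathbf X\theta$ are at most $4$. Hence
$$L_n(\beta)\ge\tfrac34\ell(4\|\beta\|_2).\tag{A.9}$$
Together with (a) and (A.3), this proves (b) with $\tau_1=\min\{\tau^*,3\ell(4R_1)/(4a)\}$. $\square$

### A.4 Proof of Theorem 3.3

Let $P=\mathbb P(W<0)$, and let $V$ have the conditional law of $-rW$ given $W<0$. Its density on $(0,\infty)$ is proportional to $F(-v)e^{-v^2/(2r^2)}$, and
$$\mathbb Ef(rW)=P\,\mathbb E[f(-V)+e^Vf(V)].\tag{A.10}$$
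Put
$$S=V/\|V\|,\qquad\bar L=L_0/P,\qquad\kappa_0^2=\mathbb EF(V),\qquad\mu=\frac{\pi^2}{12\log2}=1.1865\ldots$$
Note that $a=\sqrt P\,\|V\|/r$.

**Lemma A.5.** *For the deviance and every $r>0$:*

*(a) $\mathbb EV\le\mu$ and $\mathbb EV+\mu\le\bar L\le2\mu$.*

*(b) $\kappa_0^2\le1/(2\log2)<0.85^2$ and $\mathbb EF(V)^2\le3/(8\log2)$.*

*(c) $\mathbb ES\ge1/\sqrt2$ and $\mathbb ES^4\le6$.*

*(d) There is a function $\xi_1$ of $S$, with values in $[0,1]$, such that*
$$\mathbb E\xi_1=\tfrac23,\qquad\mathbb E\xi_1^2=\tfrac8{15},\qquad\mathbb EH(\xi_1)=\tfrac43(1-\log2),\qquad\mathbb E\xi_1S\ge\tfrac8{9\sqrt2}.$$

*Proof.* The variable $V$ is stochastically smaller than $V_\infty$, with density $F(-v)/\log2$, because their likelihood ratio is decreasing. By (A.10), $\bar L=\mathbb E[V+j(V)]$, where $j(v)=(1+e^v)\log(1+e^{-v})$. The function $j$ is decreasing, while $v+j(v)=H(F(-v))/F(-v)$ is increasing. Direct integration gives
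$$\mathbb EV_\infty=\mathbb Ej(V_\infty)=\mu,\qquad\mathbb EF(V_\infty)=\frac1{2\log2},\qquad\mathbb EF(V_\infty)^2=\frac3{8\log2}.$$
This proves (a) and (b).

The density of $S$ is log-concave, so its hazard rate is increasing. For such variables, $(\mathbb ES^j/j!)^{1/j}$ is non-increasing in $j$ (Barlow *et al.*, 1963). This gives (c).

For (d), let $T$ be the cumulative hazard function of $S$ evaluated at $S$. Then $T$ is standard exponential. Take $\xi_1=1-e^{-2T}$. The three identities follow by integration, the third from $\int_0^1H(u^2)\,du=\frac43(1-\log2)$.

For $0<t\le\infty$ and $u=e^{-t}$,
$$\mathbb E[\xi_1\min(T,t)]=\tfrac19(1-u)(8-u-u^2)\ge\tfrac89(1-u)(1-u/4),$$
$$\mathbb E\min(T,t)^2=2\sum_{j\ge2}\frac{(1-u)^j}{j(j-1)}\le2(1-u)^2(1-u/2)\le2(1-u)^2(1-u/4)^2.$$
Thus $\mathbb E[\xi_1\min(T,t)]\ge\frac8{9\sqrt2}\|\min(T,t)\|$. Now $S$ is an increasing concave function of $T$ vanishing at zero, so it is a non-negative mixture of the variables $\min(T,t)$. Minkowski's inequality completes the proof. $\square$

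**Lemma A.6.** *For the deviance, $\mathbb E\ell(R(W+U))+(L_0/a)\|U\|\ge L_0$ for all $R$ and $U$.*

*Proof.* We have $\ell(m)=\max_{0\le\xi\le1}\{H(\xi)-\xi m\}$, with maximizer $F(-m)$. So any function $\xi$ of $W$ with values in $[0,1]$ satisfies
$$\mathbb E\ell(R(W+U))\ge\mathbb EH(\xi)-R\,\mathbb E\xi W-R\|\xi\|\|U\|.$$
Define $\kappa=L_0/(aR\sqrt P)$, so that $R/r=\bar L/(\kappa\|V\|)$. It suffices to find $\xi$ with
$$\|\xi\|^2\le P\kappa^2\qquad\text{and}\qquad\Gamma:=\frac{\mathbb EH(\xi)-R\,\mathbb E\xi W}{L_0}\ge1.$$

In the first three cases we take $\xi=0$ on $\{W\ge0\}$ and $\xi=\tilde\xi(S)$ on $\{W<0\}$. The constraint is then $\mathbb E\tilde\xi^2\le\kappa^2$, and
$$\Gamma=\mathbb EH(\tilde\xi)/\bar L+\mathbb E(\tilde\xi S)/\kappa.$$
The standard bound $H(u)\ge4\log2\cdot u(1-u)$ and Lemma A.5(a) give $H(u)/\bar L\ge1.16\,u(1-u)$. Let $\kappa_1=\sqrt{8/15}$.

*Case 1: $\kappa\le1/3$.* Take $\tilde\xi=\min(1,\kappa S)$. Since $s(s-1/\kappa)_+\le4\kappa^2s^4/27$,
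$$\mathbb E(\tilde\xi S)/\kappa=1-\mathbb ES(S-1/\kappa)_+\ge1-\tfrac89\kappa^2.$$
Also $\tilde\xi(1-\tilde\xi)\ge\kappa S(1-\kappa S)$. Hence $\Gamma\ge1+\kappa\big[1.16(1/\sqrt2-\kappa)-\frac89\kappa\big]>1$.

*Case 2: $1/3\le\kappa\le\kappa_1$.* Take $\tilde\xi=s\xi_1$ with $s=\kappa/\kappa_1\in[1/4,1]$. Then $\mathbb E\tilde\xi(1-\tilde\xi)=\frac23s-\frac8{15}s^2\ge\frac2{15}$, and
$$\Gamma\ge1.16\cdot\tfrac2{15}+\tfrac8{9\sqrt2\,\kappa_1}>0.154+0.860>1.$$

*Case 3: $\kappa_1\le\kappa\le3/4$.* Take $\tilde\xi=\xi_1$. Then
$$\Gamma\ge\frac{4(1-\log2)}{6\mu}+\frac{32}{27\sqrt2}>0.172+0.838>1.$$

*Case 4: $\kappa\ge\kappa_0$.* Take $\xi=\xi_0=F(-rW)$. By (A.10), $\|\xi_0\|^2=P\kappa_0^2$ and $\mathbb E\xi_0W=0$. Hence $\mathbb EH(\xi_0)=L_0$ and $\Gamma=1$.

*Case 5: $3/4\le\kappa\le\kappa_0$.* Take $\xi=\xi_0$ on $\{W<0\}$ and $\xi=\xi_0/3$ elsewhere. By (A.10) and Lemma A.5(b),
$$\|\xi\|^2/P=\mathbb E\big[\tfrac89F(V)^2+\tfrac19F(V)\big]\le\frac7{18\log2}<\frac9{16}\le\kappa^2.$$
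Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. We have $H(\xi)-\xi rW=\ell(rW)-\mathrm{kl}(\xi,\xi_0)$ and $-\mathbb E\xi rW=\frac23P\,\mathbb E[VF(V)]$. Therefore
$$\bar L(\Gamma-1)=\tfrac23(R/r-1)\,\mathbb E[VF(V)]-\mathbb E\big[e^V\mathrm{kl}(F(-V)/3,F(-V))\big].\tag{A.11}$$
With $x=e^{-V}$, the integrand in the last term equals
$$\frac{-\frac x3\log3+(1+\frac{2x}3)\log(1+\frac{2x}3)}{x(1+x)}\le\frac{\frac{2-\log3}3+\frac29x}{1+x}<0.31,$$
where we used $(1+t)\log(1+t)\le t+t^2/2$.

For the first term, Lemma A.5(a), (c) and $\sqrt2\kappa>1$ give
$$(R/r-1)\,\mathbb EV=\frac{\bar L\,\mathbb ES}\kappa-\mathbb EV\ge\frac{\mathbb EV+\mu}{\sqrt2\kappa}-\mathbb EV\ge\mu\Big(\frac{\sqrt2}\kappa-1\Big)>0.$$
As $F$ is increasing, $\mathbb E[VF(V)]\ge\kappa_0^2\,\mathbb EV\ge\kappa^2\,\mathbb EV$. The first term in (A.11) is thus at least $\frac23\mu\kappa(\sqrt2-\kappa)$, which exceeds $0.37$ on $[0.75,0.85]$. Hence $\Gamma>1$.

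The five cases cover every $\kappa>0$. $\square$

*Proof of Theorem 3.3.* Lemma A.6 and (3) give $\tau^*=L_0/a$. Case 4 shows that $L_0=\mathbb EH(F(rZ))$, and the density of $W$ gives $a^2=\mathbb E[Z^2F(-r|Z|)]$. Since $\tau_0=r\kappa_0\sqrt P$ and $\bar L\ge2\mathbb EV$,
$$\frac{\tau^*}{\tau_0}=\frac{\bar L}{\kappa_0\|V\|}\ge\frac{2\,\mathbb ES}{\kappa_0}\ge2\sqrt{\log2}.$$
For $\tau\le\tau^*$, multiplying the inequality of Lemma A.6 by $\tau/\tau^*$ shows that $M(\tau)\ge\tau a$. Thus $M(\tau)=\min(L_0,\tau a)$.

The case $\tau>\tau^*$ is Theorem 3.1(b). If $\tau<\tau^*$, then (A.3) and (A.5) give, uniformly over $\mathcal M_n$,
$$\tau a+o_{\mathbb P}(1)\ge L_n(\beta)+\tau b\ge\tau a+(1-\tau/\tau^*)L_n(\beta)-o(1).$$
Hence $\sup_{\mathcal M_n}L_n\to0$, and (A.9) gives $\inf_{\mathcal M_n}\|\beta\|_2\to\infty$ in probability. By Theorem 3.2(a), with high probability there is no minimizer. $\square$

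*Proof of the claim in Remark 4.1.* For least squares, $L_0=P\kappa_0^2$ and $q(m)\le F(-m)/2$. So (3) gives $\tau^*/\tau_0\ge2\kappa_0/\|V\|$. The ratio $\|V\|^2/\kappa_0^2$ is the mean of the increasing function $v^2/F(v)$ under the density proportional to $F'(v)e^{-v^2/(2r^2)}$ on $(0,\infty)$. Dropping the Gaussian factor increases this mean, so it is at most $2\int_0^\infty v^2F(-v)\,dv<4$. $\square$

### A.5 Proofs of the results in Section 4

*Proof of Theorem 4.1.* The argument follows the usual pattern for nonconvex penalized estimators (see Loh and Wainwright, 2015), with Lemma A.2 supplying the curvature.

Choose $\delta_n\to0$ with $\delta_n/(\lambda_n\sqrt k)\to\infty$, and let
$$\mathcal N_n=\{\beta_0+\Delta:\|\Delta\|_2\le\delta_n,\ \|\Delta\|_1\le\delta_ns_n\}.$$
If $\tau>\tau^*$, Section A.2 shows that $\|\beta-\beta_0\|_2+b\to0$ uniformly on $\mathcal M_n$. In that case we take $\delta_n\to0$ so slowly that $\mathcal M_n\subset\mathcal N_n$ with high probability.

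Given the responses and the active covariates, the $\partial_jL_n(\beta_0)$, $j\in B$, are centred normal with variance $\|q(r\mathbf W)\|_n^2/n$. Moreover, $\|q(r\mathbf W)\|_n\to\tau_0/r$ in probability. The active part of the gradient is centred, with norm $O_{\mathbb P}(\sqrt{k/n})$. Since $\tau>\tau_0/\sqrt{1-\zeta}$, with high probability
$$\|\nabla_BL_n(\beta_0)\|_\infty\le(1-c)\lambda_n/r,\qquad\|\nabla_AL_n(\beta_0)\|_2\le\lambda_n\sqrt k.\tag{A.12}$$

Let $\beta=\beta_0+\Delta\in\mathcal N_n$, $\Delta\ne0$, satisfy $Q_n(\beta)\le Q_n(\beta_0)$. Put $D=L_n(\beta)-L_n(\beta_0)-\nabla L_n(\beta_0)^\top\Delta$. From (A.12) and
$$J(\beta)-J(\beta_0)\ge\|\Delta_B\|_1/\|\beta\|_2-2\sqrt k\,\|\Delta\|_2/r,$$
we get
$$D+c\lambda_n\|\Delta\|_1\le C\lambda_n\sqrt k\,\|\Delta\|_2.\tag{A.13}$$
By (A.2), $\|\mathbf X\Delta\|_n\le2\|\Delta\|_2+\|\Delta\|_1/s_n$. As $\ell''$ is bounded, $D\ge-C\delta_n(\|\Delta\|_2+\lambda_n\|\Delta\|_1)$. So (A.13) gives $\|\Delta\|_1/\|\Delta\|_2=o(s_n)$, uniformly.

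Apply Lemma A.2 to $\Delta/\|\Delta\|_2$, and write $\alpha$ for its inner product with $\theta_0$. Convergence in quadratic Wasserstein distance implies uniform integrability of the squares. Taylor's formula therefore gives, uniformly,
$$\frac{2D}{\|\Delta\|_2^2}=\mathbb E[\ell''(rW)W_\alpha^2]+o(1)=\alpha^2\,\mathbb E[\omega(rZ)Z^2]+(1-\alpha^2)\,\mathbb E\omega(rZ)+o(1),$$
where $\omega=F'\nu>0$. Thus $D\ge c\|\Delta\|_2^2$, and (A.13) yields
$$\|\Delta\|_2\le C\lambda_n\sqrt k,\qquad\|\Delta\|_1\le C\lambda_nk,\qquad\|\mathbf X\Delta\|_n\le C\lambda_n\sqrt k.\tag{A.14}$$
Every minimizer of $Q_n$ over $\mathcal N_n$ is therefore interior, and it is a local minimizer satisfying (a).

For (b), let $\mathbf A_n=\nabla^2L_n(\beta_0)$. With high probability, $\max_{i,j}|x_{ij}|\le C\sqrt{\log p}$ and, by Bernstein's inequality, all entries of $\mathbf A_n-\mathbb E\mathbf A_n$ are at most $C\lambda_n$ in absolute value. For $j\in B$, the $j$-th row of $\mathbb E\mathbf A_n$ is $\mathbb E\omega(rZ)\,e_j^\top$. Since $\ell''$ is Lipschitz, (A.14) gives
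$$\partial_jL_n(\beta)=\partial_jL_n(\beta_0)+\beta_j\,\mathbb E\omega(rZ)+O\big(\lambda_n^2k\sqrt{\log p}\big),$$
uniformly in $j\in B$. The remainder is $o(\lambda_n)$ when $k\log p=o(\sqrt n)$.

Suppose that a minimizer over $\mathcal N_n$ has $\beta_j\ne0$ for some $j\in B$. Multiply the equation $\partial_jQ_n(\beta)=0$ by the sign of $\beta_j$ and use (A.12). We obtain
$$0\ge\frac{\lambda_n}{\|\beta\|_2}-\frac{(1-c)\lambda_n}r-o(\lambda_n)+|\beta_j|\Big(\mathbb E\omega(rZ)-\frac{\lambda_n\|\beta\|_1}{\|\beta\|_2^3}\Big).$$
The right side is positive for large $n$, because $\|\beta\|_2\to r$ and $\lambda_n\|\beta\|_1\to0$. This contradiction proves (b). When $\tau>\tau^*$, all global minimizers lie in $\mathcal N_n$, which gives the last assertion. $\square$

*Proof of Corollary 4.2.* Take $\zeta=5/8$. Since $8/3<4\log2$, (4) gives $\tau_0/\sqrt{1-\zeta}=\sqrt{8/3}\,\tau_0<\tau^*$. Now apply Theorems 3.3 and 4.1. The condition on $\min_{j\in A}|\beta_{0,j}|$ and Theorem 4.1(a) ensure that no active coordinate is estimated as zero. $\square$
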